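# The Price of Monotonicity for Ellipsoidal Reachability Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachability function, as learned by the tool NeuReach, maps an initial set and a time to an ellipsoid that over-approximates the reachable set. We ask whether such a function can be *monotone*, so that nested initial sets receive nested ellipsoids, and we determine what this costs. In dimension $n\ge2$, for convex initial sets of aspect ratio at most $\kappa\to\infty$, the optimal overestimation is $\Theta((\log\kappa)^{n^2/2})$ in volume and $\Theta((\log\kappa)^{n-1/2})$ in width. This holds for every Lipschitz differential equation at every fixed time. The upper bound comes from an explicit monotone substitute for John's ellipsoid. The lower bound holds even if each ellipsoid may miss a third of the trajectories. For spherical initial sets, monotonicity costs a polynomial in the time horizon, but it can cost an exponential if the ellipsoids are centered on the nominal trajectory.

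**Keywords:** Reachability analysis · Inclusion monotonicity · Ellipsoidal approximation

## 1 Introduction

Reachability tools are often queried many times on related initial sets. A verifier splits a set that it cannot prove safe, a monitor sharpens its state estimate, and a planner searches for the largest tolerable uncertainty. Sun and Mitra [16] proposed to serve such queries with a single *reachability function* $R(\mathcal X_0,t)$. Their tool NeuReach learns this function from simulations and returns an ellipsoid for each initial set $\mathcal X_0$ and time $t$. They bound its error, and they evaluate its conservatism experimentally.

Once all answers come from one function, we can ask whether they agree with each other. Exact reachsets are monotone: a smaller initial set reaches fewer states. Without this property, refining an initial set can turn the verdict "safe" into "unknown", and bisection need not find the largest radius that can be certified. Bounding boxes are monotone, but fit thin, tilted sets badly. Minimum-volume ellipsoids fit every convex body within a factor depending only on the dimension, but are not monotone. Can some other choice of ellipsoids be both tight and monotone?

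In this paper, we show that no monotone choice has bounded conservatism, even in the plane and with unlimited data. The loss is only polylogarithmic in the aspect ratio, however, and we find its exact order.

**Contributions.** (1) We construct a monotone enclosing ellipsoid for every convex body (Theorem 1). (2) We prove matching lower bounds for volume and width in every dimension $n\ge2$, and find the corresponding exponents for boxes (Theorem 2). (3) We show that monotone ellipsoids centered on the nominal trajectory, the center used by NeuReach, must contain a sensitivity bound (Theorem 3). Freeing the center can therefore give an exponential improvement.

## 2 Related work

**Data-driven reachability analysis.** Scenario optimization [2] learns one reachset, DryVR [3] learns a sensitivity bound, and NeuReach [16] learns a function of the initial set. Liu et al. [9] study the limits that finite sampling places on geometric accuracy. Our lower bounds concern the output representation, and so apply to model-based methods as well.

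**Monotone enclosures.** Inclusion monotonicity is a basic property of interval arithmetic [12] and is used in the analysis of neural controllers [5]. Caprani and Madsen [1] proved it for the mean value form, which bloats the image of the midpoint by a derivative bound. Theorem 3 is a partial converse. For ellipsoids there are known obstacles. Symmetric matrices have a least upper bound only when they are comparable [7], and even the determinant of the covariance matrix of a convex body is not monotone in dimension four or more [14]. These facts rule out particular constructions, but not approximation within a constant factor.

**Streaming ellipsoidal rounding.** The closest results are due to Makarychev, Manoj, and Ovsiankin. They maintain increasing ellipsoids around the hull of a stream of points. The approximation factor is $O(\sqrt{n\log\kappa})$ for origin-symmetric hulls [10] and $O(n\log\kappa)$ in general [11], where $\kappa$ compares the final outer radius with an initial inner radius. They also prove a lower bound of $\Omega(n\log\kappa/\log n)$ for algorithms that additionally maintain a constrained inner ellipsoid [11].

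Their ellipsoids depend on the history and are nested along one chain of sets. A reachability function must respect all inclusions at once, and Theorem 2 shows that this costs a strictly higher power of $\log\kappa$. Two ingredients of our construction have counterparts in their work: charging changes to the logarithm of the volume, and padding very thin sets. We know of no earlier polylogarithmic upper bound, or unbounded lower bound, for the problem studied here.

## 3 Problem setup and an overview of the results

Fix $n\ge2$. The letters $C,c$ denote positive constants that depend only on $n$ and may change between occurrences. We write $a\asymp b$ for $ca\le b\le Ca$. Let $\mathcal B(z,r)$ be the Euclidean ball, $\mathcal B=\mathcal B(0,1)$, and $Q=[-1,1]^n$. Boxes are axis-aligned.

A *body* is a compact convex set with interior. Its width in the unit direction $u$ is $w_K(u)$, and its *aspect ratio* is $\max w_K/\min w_K$. An *ellipsoid* is a set $\{f\le1\}$ with $f(x)=(x-z)^\top S(x-z)$ and $S\succ0$. We call $f$ its *form* and $S$ its *matrix*. The *volume ratio* and *width ratio* of an ellipsoid $E$ to $K$ are
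$$\operatorname{vol}E/\operatorname{vol}K\qquad\text{and}\qquad\max_u w_E(u)/w_K(u).$$
Both are affine invariants.

Let $\xi(x,t)$ be the state at time $t$ of the trajectory from $x$. A reachability function on a family $\mathcal F$ assigns an ellipsoid $R(\mathcal X_0,t)$ to each $\mathcal X_0\in\mathcal F$ and each $t$. It is *sound* if $\xi(\mathcal X_0,t)\subseteq R(\mathcal X_0,t)$, and *monotone* if
$$\mathcal X_0\subseteq\mathcal X_0'\implies R(\mathcal X_0,t)\subseteq R(\mathcal X_0',t).$$
Its volume and width ratios at time $t$ are the suprema over $\mathcal F$ of the ratios of $R(\mathcal X_0,t)$ to $\operatorname{conv}\xi(\mathcal X_0,t)$.

Without monotonicity, John's theorem [6] gives ratios at most $n^n$ and $n$. With it, the optimal ratios of sound functions have the following orders, for fixed $t$ and $\kappa\to\infty$.

| Initial sets of aspect ratio $\le\kappa$ | Dynamics | Volume ratio | Width ratio |
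|---|---|---|---|
| All bodies, or polytopes with at most $8n$ facets | Any Lipschitz ODE | $(\log\kappa)^{n^2/2}$ | $(\log\kappa)^{n-1/2}$ |
| Boxes | Any linear ODE | $(\log\kappa)^{n/2}$ | $(\log\kappa)^{1/2}$ |

## 4 Design of a monotone reachability function

The hull of the reachset is monotone in the initial set. It therefore suffices to construct a monotone map from bodies to ellipsoids.

### 4.1 The construction

Let $K$ have volume $V$ and centroid $g$. Let $\Sigma$ be the covariance matrix of the uniform distribution on $K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By [8, Theorem 4.1],
$$g+\Sigma^{1/2}\mathcal B\subseteq K\subseteq g+(n+1)\Sigma^{1/2}\mathcal B.\tag{1}$$
Hence $w_K(u)\asymp\sqrt{u^\top\Sigma u}$ and $V\asymp\sqrt{\det\Sigma}$.

Let $h_K$ be the support function. With integrals taken against the uniform probability measure on the sphere, the Steiner point is $s=n\int h_K(u)u\,du$ and the mean width is $d_1=2\int h_K(u)\,du$. It is classical that $s\in K$ [15]. If $K\subseteq K'$, and primes denote the quantities of $K'$, then $h_{K'}\ge h_K$ gives
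$$|s'-s|\le\tfrac n2(d_1'-d_1).\tag{2}$$

For $j\ge2$, put $d_j=\max_{\dim F=j}\min_{u\in F,\,|u|=1}w_K(u)$, where $F$ ranges over subspaces. Every $d_j$ is monotone in $K$. By (1) and the Courant–Fischer theorem, $d_j\asymp\sqrt{\lambda_j}$ for $1\le j\le n$. Given $\kappa\ge4n$, define
$$\epsilon=1/\log\kappa\le\tfrac12,\qquad v=(d_1V)^{1/(n+1)},\qquad r_j=d_j^{1-\epsilon}v^\epsilon.$$

The factor $v^\epsilon$ makes every $r_j$ grow a little whenever $K$ grows. This slack must absorb the translation and rotation of the ellipsoid. We weight the axes so that these motions cost only $O(\eta)$ per unit of $\log v$, where $\eta$ will be a small multiple of $\epsilon$:
$$f_K(x)=\eta\,\frac{|x-s|^2}{r_1^2}+\sum_{j=2}^n\eta^{2j-1}(x-g)^\top(r_j^2I+\eta\Sigma)^{-1}(x-g).\tag{3}$$
Our ellipsoid is the sublevel set $\{f_K\le1\}$.

### 4.2 Correctness and conservatism

**Theorem 1.** *For $\kappa\ge4n$ there is a map $E$ from bodies to ellipsoids such that $K\subseteq E(K)$, and $K\subseteq K'$ implies $E(K)\subseteq E(K')$. If $K$ has aspect ratio at most $\kappa$, the volume and width ratios of $E(K)$ to $K$ are at most*
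$$C(\log\kappa)^{n^2/2}\qquad\text{and}\qquad C(\log\kappa)^{n-1/2}.$$
*On boxes alone, there is such a map with ratios at most $C(\log\kappa)^{n/2}$ and $C(\log\kappa)^{1/2}$.*

The construction stretches the $k$-th longest axis of $K$ by at most $C(\log\kappa)^{k-1/2}$. The exponents $k-\frac12$ sum to $n^2/2$.

*Proof.* First consider the class $\mathcal K$ of bodies of aspect ratio at most $\kappa$. For these, $c/\kappa\le v/d_j\le C\kappa$, so $r_j\asymp\sqrt{\lambda_j}$. Write $T_1,\dots,T_n$ for the terms of (3), and $y_k$ for the coordinates of $y=x-g$ in an eigenbasis of $\Sigma$. Until $\eta$ is chosen, constants are independent of $\eta\in(0,1]$.

*Containment and size.* If $x\in K$, then $T_1\le C\eta$. For $j\ge2$, (1) gives $T_j\le\eta^{2j-2}y^\top\Sigma^{-1}y\le C\eta^2$. Thus $K\subseteq\{f_K\le1\}$ for small $\eta$.

Conversely, $f_K(x)\le1$ implies
$$y_k^2\le C\eta^{1-2k}\lambda_k\qquad(1\le k\le n).\tag{4}$$
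For $k\ge2$ this follows from $T_k\le1$. For $k=1$, use $T_1\le1$ and $|s-g|\le C\sqrt{\lambda_1}$. The two ratios are therefore at most $C\eta^{-n^2/2}$ and $C\eta^{1/2-n}$.

*Monotonicity for small steps.* Let $K\subseteq K'$ be distinct members of $\mathcal K$ with $\gamma=\log(v'/v)\le1$, and let $f_K(x)\le1$. We claim that
$$T_j'\le e^{-2\epsilon\gamma}T_j+C\eta\gamma\qquad(1\le j\le n).\tag{5}$$
Both $\beta=\log(d_1'/d_1)$ and $\log(V'/V)$ lie in $(0,(n+1)\gamma]$. By (2), $|s'-s|\le C\beta r_1$, so
$$|x-s'|^2\le(1+\beta)|x-s|^2+(1+\beta^{-1})|s'-s|^2\le e^\beta|x-s|^2+C\beta r_1^2.$$
Since $r_1'^2\ge e^{\beta+2\epsilon\gamma}r_1^2$, this proves (5) for $j=1$.

For $j\ge2$, observe that
$$V'\Sigma'\succeq\int_K(q-g')(q-g')^\top dq\succeq V\Sigma.$$
Consequently,
$$M':=r_j'^2I+\eta\Sigma'\succeq e^{2\epsilon\gamma}\big(r_j^2I+e^{-(n+2)\gamma}\eta\Sigma\big).$$
We invert this relation and use $\frac1{a+e^{-\tau}b}\le\frac1{a+b}+\frac{(e^\tau-1)b}{(a+b)^2}$, valid for $a,b,\tau>0$. This gives
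$$X:=\eta^{2j-1}y^\top M'^{-1}y\le e^{-2\epsilon\gamma}T_j+C\gamma\sum_k\frac{\eta^{2j}\lambda_ky_k^2}{(r_j^2+\eta\lambda_k)^2}.$$
The terms with $k\ge j$ sum to at most $C\eta T_j$, because $\lambda_k\le Cr_j^2$. By (4), a term with $k<j$ is at most $\eta^{2j-2}y_k^2/\lambda_k\le C\eta$. Hence $X\le e^{-2\epsilon\gamma}T_j+C\eta\gamma\le C$.

It remains to move the centroid. We have $g'-g=(1-V/V')(g''-g)$, where $g''$ is the centroid of $K'\setminus K$. Both $g$ and $g''$ lie in $K'$, so (1) gives $|\Sigma'^{-1/2}(g'-g)|\le C\gamma$. Since $M'\succeq\eta\Sigma'$, the triangle inequality yields
$$\sqrt{T_j'}\le\sqrt X+C\eta^{j-1}\gamma.$$
Squaring proves (5).

Summing (5) gives $f_{K'}(x)\le e^{-2\epsilon\gamma}+C\eta\gamma\le1-\epsilon\gamma+C\eta\gamma$. We now fix $\eta=c\epsilon$ with $c$ small, and obtain $f_{K'}(x)\le1$.

*General pairs.* If $K\subseteq K'$ lie in $\mathcal K$, the bodies $(1-\tau)K+\tau K'$ increase with $\tau\in[0,1]$. They stay in $\mathcal K$ because widths are additive. Since $v$ is continuous along this path, finitely many small steps prove monotonicity on $\mathcal K$.

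To define $E$ on all bodies, first replace $K$ by $K+\kappa^{-1}\operatorname{diam}(K)Q$. This operation is monotone, preserves boxes, and yields aspect ratio at most $\kappa/2+\sqrt n\le\kappa$. On $\mathcal K$ it multiplies widths, and hence by (1) volumes, by at most $C$.

*Boxes.* For a box with center $z$ and half-sides $\rho_i$, let $v=(\prod_i\rho_i)^{1/n}$ and $r_i=\rho_i^{1-\epsilon}v^\epsilon$. Replace (3) by $\eta\sum_i(x_i-z_i)^2/r_i^2$. Nested boxes satisfy $|z_i'-z_i|\le\rho_i'-\rho_i$, so the argument for $T_1$ applies to every term. The semi-axes are $\asymp\eta^{-1/2}\rho_i$, and the rest of the proof is unchanged. □

**Corollary 1.** *Let $\xi$ be the flow of an $L$-Lipschitz vector field on $\mathbb R^n$, and let $\kappa\ge4n$. On initial bodies of aspect ratio at most $\kappa$, there is a sound monotone reachability function with volume and width ratios at most $C(\log\kappa+Lt)^{n^2/2}$ and $C(\log\kappa+Lt)^{n-1/2}$.*

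*Proof.* By (1), each initial body lies between concentric balls whose radii have ratio at most $C\kappa$. The flow map and its inverse are $e^{Lt}$-Lipschitz. Thus $\operatorname{conv}\xi(\mathcal X_0,t)$ has aspect ratio at most $C\kappa e^{2Lt}$, and Theorem 1 applies with this parameter. □

For boxes under linear dynamics, we instead map the box ellipsoid of Theorem 1 forward by the flow.

## 5 Optimality of the construction

The following theorem shows that none of the four exponents can be lowered.

**Theorem 2.** *Suppose that $\xi(\cdot,t)$ is continuous near $x_*$ and differentiable at $x_*$ with invertible Jacobian. Let $\kappa\ge C$. Let $\mathcal F$ consist of the centrally symmetric polytopes in a neighborhood of $x_*$ that have at most $8n$ facets and aspect ratio at most $\kappa$. Suppose that $R$ is monotone on $\mathcal F$ and*
$$\Pr_{x\sim\mathsf{Unif}(\mathcal X_0)}\big[\xi(x,t)\notin R(\mathcal X_0,t)\big]\le\tfrac13\qquad\text{for every }\mathcal X_0\in\mathcal F.$$
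*Then its volume and width ratios are at least $c(\log\kappa)^{n^2/2}$ and $c(\log\kappa)^{n-1/2}$. If $\mathcal F$ is restricted to boxes, they are at least $c(\log\kappa)^{n/2}$ and $c(\log\kappa)^{1/2}$.*

The flow map of a Lipschitz ODE is bi-Lipschitz, so almost every point qualifies as $x_*$.

The proof examines $N\asymp\log\kappa$ scales along each axis. Translations force a stretch of $\sqrt N$ along the longest axis, and shears force each subsequent axis to be stretched $N$ times more than its predecessor. To compare these constraints, we average over a nearly invariant family of affine maps, in the manner of Følner [4].

### 5.1 Three lemmas

**Lemma 1.** *If the ellipsoid with form and matrix $(f',S')$ lies in the one with $(f,S)$, then $S\preceq S'$. If two ellipsoids $(f^\pm,S^\pm)$ lie in $(f,S)$, then for all $x,y,j$,*
$$f(x)+\log S_{jj}+y^\top Sy\le\tfrac12\sum_\pm\big(f^\pm(x\pm y)+\log S^\pm_{jj}\big).\tag{6}$$

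*Proof.* The S-lemma [13] states that if $p,q$ are quadratic functions, $p$ is positive somewhere, and $p\ge0$ implies $q\ge0$, then $q\ge\mu p$ for some $\mu\ge0$. Thus $1-f\ge\mu(1-f')$ everywhere. Evaluating at the center of $f'$ gives $\mu\le1$. Comparing leading terms gives $S\preceq\mu S'$, so $\mu\ge S_{jj}/S'_{jj}$. Hence
$$f\le f'+1-\mu\le f'+\log(S'_{jj}/S_{jj}).$$
Apply this to $f^\pm$ at $x\pm y$ and average. □

Next we need a polytope whose shears fit inside two different stretched copies of itself. With the convention $x_0=0$, put
$$H=\{x:\ |x_k|+\tfrac12|x_{k-1}|\le1\ \text{ for }1\le k\le n\}.$$
Let $D_j$ double every coordinate except the $j$-th. For $i<n$, let
$$G_i^\pm=I\pm\tfrac14e_{i+1}e_i^\top,\qquad J_i=D_iH\cap D_{i+1}H.$$
Then $\frac12Q\subseteq H\subseteq Q$ and $H\subseteq D_jH$. The polytope $J_i$ has at most $8n$ facets.

**Lemma 2.** $G_i^\pm H\subseteq J_i$.

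*Proof.* Let $x\in H$, $x'=G_i^\pm x$ and $j\in\{i,i+1\}$. Every coordinate satisfies $|x_k'|\le|x_k|+\frac14|x_{k-1}|\le1$. For $k\ne j$, the left side of the $k$-th constraint of $H$ at $D_j^{-1}x'$ is therefore at most $\frac12+\frac12$. For $k=j$, we have $x'_{j-1}=x_{j-1}$, so it equals $|x_j'|+\frac14|x_{j-1}|\le|x_j|+\frac12|x_{j-1}|\le1$. □

The last lemma finds a scale at which several functions vary at rate $O(1/N)$. A direct pigeonhole argument would lose a factor $\log N$. Write $\mathbf 1=(1,\dots,1)$, $\Omega=\{0,\dots,N\}^n$ and $\Omega^+=\{0,\dots,N+1\}^n$, where $N\ge2$.

**Lemma 3.** *Let $\ell\le n+1$. For $1\le j\le\ell$, let $y_j:\mathbb Z^n\to\mathbb R$ satisfy $|y_j|\le A\log N$, and let $v_j\in\{-1,0,1\}^n$ and $\sigma_j\in\{-1,1\}$. Put*
$$\delta(a)=\frac\ell N+\sum_j\sigma_j\big(y_j(a+v_j)-y_j(a)\big).$$
*Suppose that $N\delta\ge1$ on $\Omega^+$, and put $W=1+\delta+\log(N\delta)$ there. If $|y_j(a)|\le A\,(W(a)+W(a+\mathbf1))$ for all $j$ and $a\in\Omega$, then $\min_\Omega W$ is bounded in terms of $n$ and $A$.*

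*Proof.* In this proof constants may also depend on $A$. Extend $W$ by zero, so that $|W|\le C\log N$. Let $\phi(a)=(2/N)^{n/2}\prod_k\sin(\pi a_k/N)$ on $\Omega$, and $\phi=0$ elsewhere. Then $\sum\phi^2=1$. Write $\langle y\rangle=\sum y\phi^2$ and $\|y\|=\langle y^2\rangle^{1/2}$.

For $v\in\{-1,0,1\}^n$, the function $\Delta=\phi(\cdot-v)-\phi$ satisfies $\sum\Delta^2\le C/N^2$. Hence, whenever $|y|\le C\log N$,
$$\|y(\cdot+v)\|\le\|y\|+C,\qquad|\langle y(\cdot+v)-y\rangle|=\Big|\sum y\,(2\phi\Delta+\Delta^2)\Big|\le\frac CN(\|y\|+1).$$
Put $Z=\|W\|$, so $1\le Z\le C\log N$. The first inequality gives $\|y_j\|\le CZ$. The second then gives $\langle N\delta\rangle\le CZ$. Also $\langle\delta^2\rangle\le C\langle\delta\rangle\log N\le C$.

The function $(1+\log x)^2$ is concave for $x\ge1$. By Jensen's inequality,
$$Z\le\|\delta\|+1+\log\langle N\delta\rangle\le C+\log Z.$$
Therefore $\min_\Omega W\le Z\le C$. □

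### 5.2 Proof of Theorem 2

**A finite test family.** Let $N=\lfloor c\log\kappa\rfloor$, which we may assume is large. For $a\in\{-1,\dots,N+3\}^n$, define the random affine map
$$\Gamma_a(x)=p+U\Lambda_ax,\qquad\Lambda_a=\operatorname{diag}\big(2^{-a_k-3kN}\big)_{k=1}^n.$$
Here $U$ is lower triangular with unit diagonal. Its entries below the diagonal in column $k$ are uniform on the multiples of $2^{-5N(n-k)}$ in $[0,1)$. The entries of $p$ are uniform on the multiples of $2^{-5Nn}$ in $[0,1)$. All entries are independent.

Call $\Gamma_aG_i^\pm$ and $\Gamma_a(\cdot\pm e_1)$ the *perturbations* of $\Gamma_a$. The first adds a multiple of column $i+1$ of $U$ to column $i$. The second adds a multiple of column $1$ to $p$. In both cases the multiplier is, up to sign, a power of two in $[2^{-5N},2^{-N}]$. Conditionally on the other columns, each affected entry is thus shifted along its own grid by at most $2^{-N}$. Each perturbation is therefore within total variation distance $n2^{-N}$ of $\Gamma_a$.

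Let $\mathcal P$ consist of the images, under all values of all $\Gamma_a$, of the sets $H$, $G_i^\pm H$, $J_i$, $Q$ and $Q\cap\{\pm x_1\ge0\}$. This is a finite family of centrally symmetric polytopes with at most $8n$ facets. Their aspect ratios are at most $C2^{3nN}\le\kappa$.

**Removing the dynamics.** Let $M$ be the Jacobian at $x_*$. For small $\rho>0$ and $P\in\mathcal P$, put
$$\psi(x)=(\rho M)^{-1}\big(\xi(x_*+\rho x,t)-\xi(x_*,t)\big),\qquad E(P)=(\rho M)^{-1}\big(R(x_*+\rho P,t)-\xi(x_*,t)\big).$$
Then $E$ is monotone on $\mathcal P$. Let $\theta=1/(7n)$, and write $z$ for the center of $P$. Since $\mathcal P$ is finite, we can fix $\rho$ so that $\psi(x)-x\in\theta(P-z)$ for all $x\in P\in\mathcal P$. In particular, $\operatorname{conv}\psi(P)\subseteq z+2(P-z)$. It therefore suffices to prove the lower bounds for the ratios of $E(P)$ to $P$.

We also have
$$E(P)\supseteq z+\theta(P-z).\tag{7}$$
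To see this, fix a unit vector $u$ and let $h=w_P(u)/2$. For $x$ uniform in $P$, the variable $u^\top(x-z)/h$ is symmetric. Its density is at most $n/2$, because $P$ contains two cones of total height $2h$ over each slice. So it exceeds $2\theta$ with probability at least $\frac12-n\theta>\frac13$. Some such $x$ has $\psi(x)\in E(P)$, and then $u^\top(\psi(x)-z)\ge\theta h$. As $u$ is arbitrary, (7) follows.

**Averaged quantities.** Suppose, for some $\beta\in(0,1]$, that one of the following holds on $\mathcal P$:

- (V) all volume ratios are at most $\beta N^{n^2/2}$;
- (W) all width ratios are at most $\beta N^{n-1/2}$.

We must show that $\beta\ge c$.

For $P\in\{H,J_i,Q\}$ and affine $\Gamma$ with $\Gamma P\in\mathcal P$, let $f[\Gamma,P]$ and $S[\Gamma,P]$ be the form and matrix of $\Gamma^{-1}E(\Gamma P)$. By (7), $0\le f(0)\le1$ and $S\preceq CI$. Either hypothesis then gives $S\succeq N^{-C}I$. Replacing $\Gamma_a$ by a perturbation thus changes the expectations of $S_{jk}$, $f(0)$ and $\log S_{jj}$ by at most $C2^{-N}\log N$.

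For $1\le j\le n$, define
$$m_j(a)=\mathbb E\,S_{jj}[\Gamma_a,H],\qquad y_j(a)=\log\big(N^{2j-1}m_j(a)\big).$$
Also define
$$y_0(a)=\mathbb E\big(f(0)+\log(N^{2n-1}S_{nn})\big)[\Gamma_{a+\mathbf1},Q].$$
Extend $y_0,\dots,y_n$ by zero where they are undefined. They are bounded in absolute value by $C\log N$. On $\Omega^+$, put
$$\delta_0=\tfrac1N+y_0(a+e_1)-y_0(a),\qquad\delta_j=\tfrac1N+y_j(a)-y_j(a-\mathbf1+e_j),\qquad\delta=\sum_{j=0}^n\delta_j.$$
We have $\Gamma_aD_j=\Gamma_{a-\mathbf1+e_j}$, $H\subseteq D_jH$ and $D_je_j=e_j$. By Lemma 1, $\delta_j\ge1/N$ for $j\ge1$.

**Translations.** Work in the coordinates of $\Gamma_{a+\mathbf1}$. Apply (6) to the ellipsoids of $Q$ and its two halves, with $x=0$, $y=e_1/2$ and $j=n$. The halves are the images of $Q$ under the perturbations $\Gamma_{a+\mathbf1+e_1}(\cdot\pm e_1)$. Passing to those coordinates does not change $S_{nn}$, because $n\ge2$. Taking expectations gives
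$$\tfrac14\,\mathbb E\,S_{11}[\Gamma_{a+\mathbf1},Q]\le\delta_0(a)-\tfrac1{2N}.\tag{8}$$
Since $\frac12Q\subseteq H$, Lemma 1 also gives
$$S[\Gamma_a,H]\preceq4S[\Gamma_{a+\mathbf1},Q].\tag{9}$$
Hence $\delta_0>0$, $N\delta\ge1$, and
$$m_1\le16\,\delta.\tag{10}$$

**Shears.** Fix $i<n$, and let $S'=S[\Gamma_a,J_i]$ and $S^\pm=S[\Gamma_aG_i^\pm,H]$. For $j\in\{i,i+1\}$, the inclusion $J_i\subseteq D_jH$ gives
$$\mathbb ES'_{jj}\ge m_j(a-\mathbf1+e_j)\ge e^{1/N-\delta}m_j(a).$$
By Lemmas 1 and 2, $S^\pm\succeq(G_i^\pm)^\top S'G_i^\pm$. Evaluate these two inequalities at $e_i\pm\alpha e_{i+1}$, where $\alpha>0$, then average them and take expectations. The off-diagonal terms cancel exactly for $S'$, and up to the perturbation error for $S^\pm$. Since $m_j\ge N^{-C}$, all perturbation errors are absorbed by a factor $e^{1/N}$:
$$e^{1/N}(m_i+\alpha^2m_{i+1})\ge\mathbb ES'_{ii}+(\alpha+\tfrac14)^2\,\mathbb ES'_{i+1,i+1}.$$
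Choosing $\alpha^2=m_i/m_{i+1}$ yields $2e^\delta\ge2+1/(2\alpha)$. Therefore
$$m_{i+1}\le16\,\delta^2e^{2\delta}\,m_i.\tag{11}$$

**Combining the inequalities.** Let $W=1+\delta+\log(N\delta)$. By (10) and (11), on $\Omega^+$ we have
$$y_1\le CW,\qquad y_{i+1}\le y_i+CW\quad(1\le i<n).\tag{12}$$
Thus $y_j\le CW$ for $j\ge1$. For $a\in\Omega$, the inclusion $H\subseteq Q$ and Jensen's inequality give
$$y_0(a)\le1+y_n(a+\mathbf1)\le CW(a+\mathbf1).$$

For the lower bounds, put $b=2\log(1/\beta)\ge0$ and $y_*=\mathbb E\log(N^{2n-1}S_{nn}[\Gamma_a,H])$. Under (W), we have $y_*\ge b-C$ directly. Under (V), the inequalities of Jensen and Hadamard give
$$y_1+\dots+y_{n-1}+y_*\ge\mathbb E\log\big(N^{n^2}\det S[\Gamma_a,H]\big)\ge b-C.$$
In either case $y_*\ge b-CW$. Now $y_n\ge y_*$ by Jensen's inequality, and $y_0\ge y_*-\log4$ by (9). Reading (12) backwards, we obtain $y_j\ge b-CW$ for all $0\le j\le n$.

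Lemma 3 therefore applies to $y_0,\dots,y_n$ and gives a point of $\Omega$ where $W\le C$. At that point $b\le y_1+CW\le C$, so $\beta\ge c$.

**Boxes.** Take $U=I$, and let $\mathcal P$ consist of the boxes $\Gamma_aQ$ and their halves in every coordinate direction. The total variation bound now holds for every $\Gamma_a(\cdot\pm e_i)$, and the dynamics are removed as before. Suppose that all volume ratios are at most $\beta N^{n/2}$, with $\beta\le1$. With indices modulo $n$, put
$$y_j(a)=\mathbb E\big(f(0)+\log(NS_{jj})\big)[\Gamma_a,Q],\qquad\delta_i=\tfrac1N+y_{i+1}(a+e_i)-y_{i+1}(a),\qquad\delta=\sum_i\delta_i.$$
As in (8), $\frac14\mathbb ES_{ii}[\Gamma_a,Q]\le\delta_i-\frac1{2N}$. Hence $N\delta\ge1$ and $y_i\le CW$. Hadamard's inequality gives $\sum_iy_i\ge b-C$, so $y_i\ge b-CW$. Lemma 3 again yields $\beta\ge c$. The width bound follows because, by (1), a volume ratio is at most $C$ times the $n$-th power of the width ratio. □

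## 6 Spherical initial sets and the choice of center

Most benchmarks in [16] use balls as initial sets. For these, Corollary 1 gives volume ratio $O((1+Lt)^{n^2/2})$. NeuReach, however, places the center of $R(\mathcal B(z,r),t)$ at $\xi(z,t)$. We call such a function *anchored*.

**Theorem 3.** *Let $R$ be anchored and monotone on all balls contained in $\mathcal B(z,r)$. If $\xi(\cdot,t)$ is differentiable at an interior point $x$ of this ball, with Jacobian $M$, then*
$$R(\mathcal B(z,r),t)\supseteq\xi(z,t)+(r-|x-z|)\,M\mathcal B.$$

An anchored monotone function must thus reflect the sensitivity of the flow at every interior point, even if the reachset stays bounded.

*Proof.* Fix a unit vector $u$, and let $h(z',r')$ be half the width of $R(\mathcal B(z',r'),t)$ in direction $u$. If $|z'-z''|\le r'-r''$, monotonicity in the directions $\pm u$ gives
$$h(z',r')\ge h(z'',r'')+\big|u^\top(\xi(z',t)-\xi(z'',t))\big|.$$
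Put $\rho=r-|x-z|$, and fix a unit vector $e$. Starting from $\mathcal B(x,\rho)$, move the center back and forth between $x$ and $x+\rho e/k$, reducing the radius by $\rho/k$ at each move. After $k-1$ moves we obtain
$$h(z,r)\ge(k-1)\big|u^\top(\xi(x+\rho e/k,t)-\xi(x,t))\big|.$$
The right side tends to $\rho|u^\top Me|$ as $k\to\infty$. Maximizing over $e$ proves the inclusion. □

One planar system shows both that anchoring can cost an exponential and that some growth in time is unavoidable.

**Proposition 1.** *Consider $\dot x_1=\sin x_1$, $\dot x_2=0$, with all discs in $\mathcal B$ as initial sets, and let $t\ge2$. Every anchored monotone function has volume ratio at least $e^t/4$. The optimal volume ratio of a sound monotone function lies between $\sqrt{t-2}/8$ and $Ct^2$.*

*Proof.* All reachsets lie in $[-\pi,\pi]\times[-1,1]$, and the Jacobian at the origin is $\operatorname{diag}(e^t,1)$. Theorem 3 gives the first claim, and Corollary 1 gives the bound $Ct^2$.

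Now let $R$ be sound and monotone, with volume ratio $\nu$. Consider a disc of radius $2^{-k}$, where $0\le k\le\lfloor t\rfloor-1$, whose center $z$ is on the $x_2$-axis. Since $\tan(x_1(t)/2)=e^t\tan(x_1(0)/2)$, its reachset contains $z\pm e_1$. It also lies in a rectangle of area $4\pi2^{-k}$. Its ellipse $(f,S)$ therefore satisfies
$$f(z)+S_{11}\le1,\qquad S_{11}S_{22}\ge\det S\ge\frac{4^k}{16\nu^2}.$$
Put $\Pi=S_{11}e^{f(z)}$, so that $S_{11}\le\Pi\le1$. Apply (6) with $j=1$ to the two discs of radius $2^{-k-1}$ centered at $z\pm2^{-k-1}e_2$. For one of them,
$$\Pi'\ge\Pi\exp(4^{-k-1}S_{22})\ge\Pi+\frac1{64\nu^2}.$$
Starting from $\mathcal B$, we can repeat this step $\lfloor t\rfloor-1$ times. Hence $t-2\le64\nu^2$. □

## 7 Conclusion

In this paper, we determined the conservatism that monotonicity forces on ellipsoidal reachability functions for convex initial sets, up to constants depending on the dimension. The loss is polylogarithmic in the aspect ratio and at most polynomial in time, provided that the center of the ellipsoid is free.

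The results have several limitations. The construction takes the hull of the reachset, or a monotone enclosure of it, as input, and we have not studied how to learn it. Theorem 2 assumes an error bound for each initial set, whereas the guarantee in [16] averages over initial sets. Finally, the optimal power of $t$ for balls, and the optimal ratios for boxes under nonlinear dynamics, remain open.
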